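# The IBOSS OBD Algorithm Can Take Exponentially Many Iterations with Eight Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Informative subdata of size $n$ can be obtained from $N$ data points by computing an optimal bounded approximate design and rounding it. The IBOSS OBD algorithm of Yang et al. (2026) computes this design by repeatedly freeing two points and re-optimizing a small set of weights. It takes polynomial time for each fixed tolerance $\epsilon$. We study how far this guarantee can be improved when the re-optimization is exact. For the first-order linear model with any fixed number $p\ge 8$ of features, under $D$- or $A$-optimality, we construct data with $N=2n$ on which the algorithm, with its own initialization, needs $2^{\Omega(n)}$ iterations to reach a tolerance of $2^{-O(n)}$. The worst-case number of iterations to reach the optimum is therefore $2^{\Theta(N)}$, and no bound polynomial in $N$ and $\log(1/\epsilon)$ holds, although the information matrix has fixed size. Without upper bounds on the weights, the corresponding number is polynomial for fixed $p$. For $D$-optimality we also prove an upper bound that is linear in $1/\epsilon$ and does not involve $N$.

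## 1 Introduction

Information-based subdata selection keeps $n$ of $N$ data points so that the information matrix of the retained points is as large as possible. The IBOSS method of Wang, Yang and Stufken (2019) does this by keeping points with extreme feature values. Yang et al. (2026) go further. They relax the problem to one about designs with weights at most $1/n$, solve the relaxation, and keep the $n$ points of largest weight. The optimal value of the relaxation also provides a benchmark for any other subdata.

Their algorithm, IBOSS OBD, extends the optimal weight exchange algorithm of Yang, Biedermann and Tang (2013) to bounded weights. Under a regularity assumption, they show that it comes within $\epsilon$ of the optimum after at most
$$\Delta_0\max\{8K_0/\epsilon^2,\;4nN/\epsilon\} \tag{1}$$
iterations, where $\Delta_0$ is the initial error and $K_0$ bounds a second derivative. In their simulations it is far faster than (1) suggests. This raises two questions:

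1. If the number of features is fixed, is the number of iterations polynomial in $N$, or at least in $N$ and $\log(1/\epsilon)$?
2. If not, which parts of (1) can be improved?

There is reason to expect a positive answer to the first question. Without upper bounds on the weights, the information matrix of each iterate is determined by a bounded number of points, so only polynomially many can occur (Remark 2). Known exponential examples for related methods accordingly use a growing dimension. These include the example of Klee and Minty (1972) for the simplex method and that of De Loera, Haddock and Rademacher (2020) for Wolfe's minimum-norm-point method. They also include the recent work of Disser and Mosis (2026), who show that Wolfe's method can reproduce simplex runs on the Klee–Minty cube.

We show that the answer is nevertheless negative, already for eight features. The points at the upper bound can store a binary counter, and an information matrix of order nine suffices to make the algorithm step through it. We know of no earlier exponential lower bound for a weight exchange algorithm with an information matrix of fixed size.

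The counter follows a familiar pattern in which each level resets the smaller ones. Vattani (2011) used such a pattern for $k$-means in the plane, with a growing number of centers. The new part here is the mechanism that makes the algorithm prefer the low levels of the counter, although the high levels offer exponentially larger improvements.

For the second question, we show that under $D$-optimality the factor $N$, the power $\epsilon^{-2}$ and the regularity assumption can all be removed. This adapts the analysis of Khachiyan (1996). Zhao and Freund (2023) give a related bound for the Frank–Wolfe method.

Section 2 describes the problem and the algorithm. Section 3 states the results, Section 4 presents the construction, and Section 5 gives a short discussion. All proofs are in the appendix.

## 2 Preliminaries

Let $x_1,\dots,x_N\in\mathbb R^p$ be the feature vectors, with $N>n$. In the first-order linear model, point $i$ has information matrix $A_i=f(x_i)f(x_i)^T$, where $f(x)=(1,x^T)^T$ has dimension $p_1=p+1$.

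We multiply the usual weights by $n$. A *design* is thus a vector $u\in[0,1]^N$ with $\sum_i u_i=n$, and subdata are the designs with entries 0 and 1. Put $I(u)=n^{-1}\sum_i u_iA_i$. The criterion to be minimized is $\Phi(u)=-\log\det I(u)$ for $D$-optimality and $\Phi(u)=\operatorname{tr}I(u)^{-1}$ for $A$-optimality. With $q=1$ and $q=2$, respectively, the *sensitivity* of point $i$ is
$$d_i(u)=\operatorname{tr}\{I(u)^{-q}A_i\}=-n\,\partial\Phi/\partial u_i .$$
The directional derivative used by Yang et al. (2026) equals $-d_i(u)$ plus a term that does not depend on $i$.

Let $\mathcal X_1$, $\mathcal X_2$ and $\mathcal X_3$ consist of the points with $u_i=0$, $0<u_i<1$ and $u_i=1$. We call the points of $\mathcal X_2$ *fractional*. The *subproblem on* a set $J$ is to minimize $\Phi$ over the designs that agree with the current design outside $J$. By the Karush–Kuhn–Tucker conditions, such a design solves the subproblem if and only if, for some $\lambda$,
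$$d_i\le\lambda\ \text{ on }J\cap\mathcal X_1,\qquad d_i=\lambda\ \text{ on }J\cap\mathcal X_2,\qquad d_i\ge\lambda\ \text{ on }J\cap\mathcal X_3. \tag{2}$$
When $J$ contains all points, this is the equivalence theorem for bounded designs (Sahm and Schwabe, 2001; Yang et al., 2026).

For $n$ a multiple of $2p$, Algorithm 1 of Yang et al. (2026) is as follows.

**Preparation.**

- (P1) For $j=1,\dots,p$ in turn, among the points not yet selected, select the $n/(2p)$ with the largest and the $n/(2p)$ with the smallest $j$th feature.
- (P2) Let $B=\lfloor n/p_1\rfloor$. Exchange the $B$ selected points of smallest sensitivity for the $B$ unselected points of largest sensitivity. Repeat this $p_1$ times.
- (P3) Make the same exchange with 1 in place of $B$, and repeat this $n$ times. The result is $u^{(0)}$.

**Iteration.** At $u^{(t)}$, *free* a point of largest sensitivity in $\mathcal X_1$ and a point of smallest sensitivity in $\mathcal X_3$, omitting either if its set is empty. Let $J$ consist of $\mathcal X_2$ and the freed points. Let $u^{(t+1)}$ solve the subproblem on $J$.

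As in the original convergence analysis, subproblems are solved exactly and the number of iterations is not capped. Write
$$\Delta_t=\Phi(u^{(t)})-\min_u\Phi(u),\qquad T_\epsilon=\min\{t:\Delta_t\le\epsilon\}.$$
The sequence $\Delta_t$ is nonincreasing. The stopping rule of Yang et al. (2026, Theorem 4) accepts only designs with $\Delta_t\le\epsilon$, so the algorithm performs at least $T_\epsilon$ iterations.

## 3 The main results

### 3.1 A lower bound in fixed dimension

**Theorem 1.** *Consider the first-order linear model with $p\ge8$ features, under $D$- or $A$-optimality. There is a constant $C$, depending only on $p$, with the following property. Let $n\ge 6p(p+1)$ be a multiple of $2p$, and let $N\ge2n$. Then there are $x_1,\dots,x_N\in[-4,2]^p$, with at most $Cn$ binary digits per coordinate, for which*
$$\Delta_t>2^{-Cn}\qquad\text{for all } t\le 2^{\,n/\{3p(p+1)\}}.$$
*None of these iterations optimizes more than six weights.*

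**Corollary 1.** *For the models and criteria of Theorem 1, there is $c=c(p)>0$ such that, for every sufficiently small $\epsilon>0$, some data with $N=2n=O(\log(1/\epsilon))$ have $T_\epsilon\ge\epsilon^{-c}$.*

**Remark 1.** The information matrices in the example are well conditioned. Throughout these iterations they are exponentially close to
$$I_0=\operatorname{diag}(1,\,4/p,\dots,4/p,\,11/p,\,8/p). \tag{3}$$
For $p=10$, as in the main simulation of Yang et al. (2026), $I_0$ has condition number $2.75$.

**Remark 2.** The upper bounds on the weights are essential. Suppose they are removed, and consider any algorithm that strictly decreases $\Phi$ and whose iterates are optimal on their own supports. By Carathéodory's theorem, the information matrix of an iterate can be reproduced on at most $M=p_1(p_1+1)/2+1$ of its support points. Its $\Phi$-value is then the optimal value on those points. Hence there are at most $N^M$ iterates.

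### 3.2 Upper bounds

**Theorem 2.** *Let $A_1,\dots,A_N$ be arbitrary positive semidefinite matrices of order $p_1$. Start the iteration from any subdata with a nonsingular information matrix.*

*(a) Under $D$- or $A$-optimality, an optimal design is reached within $3^N$ iterations.*

*(b) Under $D$-optimality, if $n\ge p_1$, then for every $\epsilon>0$,*
$$T_\epsilon\le 9n\log\max\{1,\,n\Delta_0/p_1^2\}+9p_1^2/\epsilon+2 .$$

By Theorems 1 and 2(a), the worst-case number of iterations to reach the optimum is $2^{\Theta(N)}$ for each fixed $p\ge8$. Under $D$-optimality, part (b) lowers the power of $1/\epsilon$ in (1) from two to one, and Corollary 1 shows that a positive power must remain.

## 4 The construction

We first define a counter in the plane. We then make the algorithm follow the counter on a quadratic problem of rank at most six. Finally, we approximate the quadratic problem by a regression problem.

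Let
$$k=\Big\lfloor \frac{n}{3p(p+1)}\Big\rfloor-1\ge1,\qquad \omega=4^{-3k-1}.$$
From here on, $C$ is a constant that depends only on $p$ and may grow from one occurrence to the next. In this section and in Appendices A.1–A.3, $O(\cdot)$ hides a factor of at most $2^{Cn}$. Two parameters are fixed last, first a large $\Lambda$ and then a small $\tau$. Hidden factors never depend on a parameter that has not yet been fixed.

### 4.1 A counter in the plane

There are $3k$ *switches*. For $1\le j\le k$ and $s\in\{1,2,3\}$, switch $i=3(j-1)+s$ has *level* $j$ and *type* $s$. Put
$$L_j=100^j,\qquad g_1=(2,1),\quad g_2=(-4,0),\quad g_3=(2,-1),\qquad G_i=L_jg_s .$$
A state $\sigma\in\{0,1\}^{3k}$ has *position* $P(\sigma)=\sum_i\sigma_iG_i$. With switch $i$ of level $j$ we associate two affine functions of $P=(P_1,P_2)$:
$$U_i(P)=4^{-i}(2-P_2/L_j),\qquad D_i(P)=U_i(P)+G_i\cdot P-10L_j^2 .$$
The *bid function* of switch $i$ is $U_i$ if the switch is off ($\sigma_i=0$) and $D_i$ if it is on. Its *bid* is the value of that function at $P(\sigma)$. Repeatedly flipping the highest bidder produces a long sequence of states.

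**Lemma 1.** *There is a sequence of $F\ge3\cdot2^{k-1}$ single flips, starting at $\sigma=0$, with the following property. Suppose that a flip of switch $i$ takes $\sigma$ to $\sigma'$. Let $R$ be the bid function of $i$ at $\sigma$, and let $R'$ be the other one of $U_i,D_i$. Then*

*(a) the bid of $i$ at $\sigma$ exceeds every other bid by at least $\omega$;*

*(b) $R\ge\omega$ and $R'\le-\omega$ at both $P(\sigma)$ and $P(\sigma')$.*

### 4.2 A quadratic problem that follows the counter

Consider a finite set of *items*. Item $a$ has a reference weight $\bar u_a$, an affine function $r_a$ on $\mathbb R^6$, and the vector $z_a=-\nabla r_a$. For weights $u_a\in[0,1]$ with the same total as $\bar u$, define
$$\pi(u)=\sum_a(u_a-\bar u_a)z_a,\qquad Q(u)=\sum_a r_a(0)u_a-\tfrac12|\pi(u)|^2 .$$
The function $Q$ is concave, and $\partial Q/\partial u_a=r_a(\pi(u))$. We call this derivative the *score* of $a$. Steps (P2) and (P3), the iteration, and condition (2) all apply to the maximization of $Q$, with scores in place of sensitivities.

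For $1\le i\le 3k$, put $\phi_i=i/(3k)$ and
$$v_i=(1,\cos\phi_i,\sin\phi_i),\qquad w_i=(1,-\cos\phi_i,-\sin\phi_i).$$
Let $W$ be the maximum of 1 and all the numbers $|U_i(P(\sigma))|$ and $|D_i(P(\sigma))|$. Set
$$\chi=1-\cos\frac1{3k},\qquad \rho=\frac\omega8,\qquad K=\frac{4W+n}{\rho},\qquad \eta=\frac{\chi\rho}{W}.$$
All these parameters lie between $2^{-Cn}$ and $2^{Cn}$. Let $2m+1$ be the odd one of $B$ and $B+1$.

Write a point of $\mathbb R^6$ as $\pi=(P,\,Y/\Lambda,\,Z)$, with $P\in\mathbb R^2$, $Y=(Y_1,Y_2,Y_3)\in\mathbb R^3$ and $Z\in\mathbb R$. The items are as follows.

| Item $a$ | Function $r_a$ | Reference weight $\bar u_a$ |
|---|---|---|
| $\alpha_i$, $1\le i\le3k$ | $U_i(P)+v_i\cdot Y$ | 0 |
| $\beta_i$, $1\le i\le3k$ | $D_i(P)+v_i\cdot Y$ | 1 |
| $\kappa_i$, $1\le i\le3k$ | $-K\{(v_i+\eta w_i)\cdot Y+\rho\}$ | 0 |
| $\delta_1$ | $-K(Y_2+\rho)$ | 1 |
| $\delta_2$ | $K(Y_1+\rho)$ | 1 |
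| $\delta_3$ | $K(Y_1-\rho)$ | 0 |
| $\zeta_h^{\pm}$, $-m\le h\le m$ | $h\pm KZ$ | $0,\ \tfrac12,\ 1$ for $h<0,\ h=0,\ h>0$ |
| fillers | 1 | 1 |

We use enough fillers to make the total reference weight $n/p$. This is possible because
$$3k+2+(2m+1)\le 3k+3+\frac n{p+1}\le\frac np .$$
Let $S_0$ consist of all $\beta_i$, $\delta_1$, $\delta_2$, all $\zeta_h^+$, and the fillers. It has $n/p$ members.

Switch $i$ is on when $\alpha_i$ has replaced $\beta_i$. Each flip takes three iterations. In each of them, one of the two freed items is a decoy $\delta_1$, $\delta_2$ or $\delta_3$. The decoy has the most extreme score on its side, so it keeps the high levels of the counter from being freed. Once the other freed item has moved, the decoy's score has changed sign, so its weight stays where it was. The item $\kappa_i$ moves $Y$ so that the second member of pair $i$ is freed next. The items $\zeta_h^\pm$ absorb the exchanges in (P2) and (P3), and afterwards keep the total weight constant.

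To transfer the run to a regression problem, we need it to withstand small errors. Call a run *robust* if it has these three properties:

- (R1) Whenever items are chosen by score, the chosen ones are separated from the other candidates by at least $2^{-Cn}$.
- (R2) At the solution of each subproblem, the fractional items have score 0 and weights in $[2^{-Cn},1-2^{-Cn}]$. Every other item of $J$ has score at most $-2^{-Cn}$ if its weight is 0, and at least $2^{-Cn}$ if its weight is 1.
- (R3) Each such solution has fractional items, and all real numbers $t_a$ indexed by them satisfy $\max_a|t_a|\le2^{Cn}\big(|\sum_a t_az_a|+|\sum_a t_a|\big)$.

**Lemma 2.** *For a suitable $1\le\Lambda\le2^{Cn}$, there is a robust run on $Q$ that starts from $S_0$ and consists of (P2), (P3) and $3F+1$ iterations. Each subproblem has at most six items. In the last iteration, some item moves from weight 1 to weight 0.*

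### 4.3 The full data

Fix $\Lambda$ as in Lemma 2, and append zeros to the vectors $z_a$ so that they lie in $\mathbb R^{p-2}$. Let $e_1,\dots,e_p$ be the standard basis of $\mathbb R^p$. The data have three parts.

*Background points.* Take $n/(2p)$ copies of each of the $2(p-1)$ points
$$\pm2e_1+2e_p,\qquad \pm2e_2-2e_p,\qquad \pm2e_j\ \ (3\le j\le p-2),\qquad 2e_{p-1},\qquad -4e_{p-1}.$$

*Item points.* Put $\mu=4/p$ and $\nu=11/p$. Let $\psi(s,t)=1/(st)$ if $q=1$, and $\psi(s,t)=(s+t)/(st)^2$ if $q=2$. Define $\gamma>0$ and numbers $c_a$ by
$$\gamma=\frac2n\{\psi(\mu,1)+\psi(\mu,\nu)\},\qquad \mu^{-q}|z_a|^2+2\nu^{-q}c_a=\gamma\Big\{r_a(0)+z_a\cdot\sum_{a'}\bar u_{a'}z_{a'}\Big\}. \tag{4}$$
Set $m_a=1$ for half of $S_0$, $m_a=-1$ for the other half, and $m_a=0$ outside $S_0$. Let $\tau$ be a small power of 2. Item $a$ becomes the point
$$x_a=(\tau z_a,\ 1+\tau^2c_a,\ \tau^3m_a),$$
with each coordinate rounded to the nearest multiple of $\tau^3$.

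*Padding points.* There are $6k+2m+2\le n$ items outside $S_0$, so we have used at most $2n$ points. Place all remaining points at the origin.

**Lemma 3.** *If $\tau\le2^{-Cn}$, then (P1) selects exactly the background points and $S_0$. Moreover, the following hold for every design $u$ with weight 1 on the background points and weight 0 on the padding points.*

*(a) $I(u)=I_0+O(\tau)$, with $I_0$ as in (3).*

*(b) Every item point has smaller sensitivity than every background point, and larger sensitivity than every padding point.*

*(c) There is a number $d_0(u)$ such that, for all items $a$,*
$$d_a(u)=d_0(u)+\gamma\tau^2\{r_a(\pi(u))+O(\tau)\}.$$

## 5 Discussion

Bounding the weights changes the worst-case behavior of weight exchange. For a fixed model, there are polynomially many possible iterates without the bounds. With the bounds, IBOSS OBD can visit exponentially many, each obtained by optimizing at most six weights.

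This is a property of the algorithm, since the relaxation itself can be solved to high accuracy by interior-point methods (see Vandenberghe, Boyd and Wu, 1998, for $D$-optimality). The example needs points to be frozen again when they reach a bound. A variant that keeps every freed point in $J$, and frees only points outside $J$, finishes within $N$ iterations at the cost of larger subproblems.

The example does not conflict with the good performance that Yang et al. (2026) report at ordinary tolerances. All designs in the long run are very close to optimal. For $D$-optimality, Theorem 2(b) shows that exponentially long runs from a reasonable start are possible only at exponentially small tolerances. Our results also concern the exact iteration, rather than the finite-precision Newton routine used to implement it.

Several questions remain. First, we have not tried to minimize the number of features, and eight is probably more than is needed. Second, the exponent $c$ in Corollary 1 is small, and we have not determined the best exponent for fixed $p$. Third, the decoys rely on two points being freed at once, so the proof does not cover a variant that frees only the point that violates (2) the most.

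## A Technical appendix

### A.1 Proof of Lemma 1

Call a level *idle* if its three switches agree. Since $g_1+g_2+g_3=0$, an idle level contributes nothing to the position. Any level $l$ contributes a vector of length at most $4L_l$, so the levels below $j$ together contribute a vector of length at most $L_j/20$.

Put $V_1=g_1=(2,1)$ and $V_2=g_1+g_2=(-2,1)$. For $h\in\{1,2\}$, say that $P$ is in *zone* $(j,h)$ if $|P-L_jV_h|\le L_j/20$. Note that
$$(g_s\cdot V_1)_{s=1,2,3}=(5,-8,3),\qquad (g_s\cdot V_2)_{s=1,2,3}=(-3,8,-5).$$
Let switch $i$ have level $l$ and type $s$. The definitions give two facts.

- (F1) If $P=0$, or if $P$ is in zone $(j,h)$ and $l\ge j$, then
$$0.95\cdot4^{-i}\le U_i(P)\le2\cdot4^{-i},\qquad D_i(P)\le\tfrac12+8.2L_l^2-10L_l^2\le-1 .$$
- (F2) If $P$ is in zone $(j,h)$ and $l<j$, then $-L_j/L_l\le U_i(P)\le-\omega$ and
$$\Big|\frac{D_i(P)}{L_lL_j}-g_s\cdot V_h\Big|\le0.2+0.1+10^{-4}<\tfrac12 .$$

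In zone $(j,h)$, call a switch *due* if it is on, has level below $j$, and has $g_s\cdot V_h>0$. By (F2), the bids of due switches exceed 2 and differ pairwise by at least 1. The only other positive bids come from the off switches covered by (F1). These bids are at most $1/2$, and they decrease by at least $\omega$ from one such switch to the next.

Thus the highest bidder is a due switch if there is one. Otherwise it is the off switch of least index covered by (F1), if such a switch exists. In both cases (a) holds.

We claim that if levels $1,\dots,j$ are off and all higher levels are idle, then repeatedly flipping the highest bidder turns levels $1,\dots,j$ on without touching the higher levels. For $j=0$ there is nothing to prove. For $j\ge1$ the flips are as follows.

1. By induction, levels $1,\dots,j-1$ are turned on. The position is then 0.
2. The type 1 switch of level $j$ is turned on, which moves the position to zone $(j,1)$.
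3. The lower switches of types 1 and 3 are due and are turned off one at a time. The position stays in zone $(j,1)$.
4. The type 2 switch of level $j$ is turned on, which moves the position to zone $(j,2)$.
5. The lower switches of type 2 are due and are turned off one at a time. The position stays in zone $(j,2)$.
6. The type 3 switch of level $j$ is turned on. Level $j$ is now idle, the lower levels are off, and the position is 0.
7. By induction, levels $1,\dots,j-1$ are turned on again.

Property (b) follows from (F1) in steps 2, 4 and 6, and from (F2) in steps 3 and 5. The number of flips satisfies $F_0=0$ and $F_j=2F_{j-1}+3j$. Hence $F=F_k\ge3\cdot2^{k-1}$. $\square$

### A.2 Proof of Lemma 2

**The preparation and the first iteration.** Let $n_\pm$ be the number of selected items among the $\zeta_h^\pm$. As long as only these items are exchanged, we have $P=0$, $Y=0$ and $n_++n_-=2m+1$. The score of $\zeta_h^\pm$ is then $h\mp K^2(n_+-n_-)$, and all other scores lie in $[-K\rho,K\rho]$.

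The difference $n_+-n_-$ is odd, and $K^2-m>K\rho+1$. The items of the majority sign therefore have the lowest scores, and those of the minority sign have the highest. The number of selected majority items equals the number of unselected minority items.

It follows that (P2) makes $(n_+,n_-)$ alternate between $(2m+1,0)$ and $(2m+1-B,B)$. Each exchange in (P3) lowers $|n_+-n_-|$ by 2 until it equals 1, after which it stays 1. Throughout, the selected items of each sign are those with the largest $h$. So at the end of (P3), they are those with $h\ge0$ for one sign and those with $h\ge1$ for the other.

The first iteration therefore frees $\zeta_0^+$ and $\zeta_0^-$. Giving each weight $1/2$ makes both scores 0, so $\bar u$ solves this subproblem. All choices so far have margin at least 1.

**Resting designs.** For a state $\sigma$, obtain $u^\sigma$ from $\bar u$ by giving $\alpha_i$ weight $\sigma_i$ and $\beta_i$ weight $1-\sigma_i$. Since $z_{\alpha_i}-z_{\beta_i}=(G_i,0,0)$, at $u^\sigma$ we have $P=P(\sigma)$, $Y=0$ and $Z=0$.

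Fix a flip of switch $i$ from $\sigma$ to $\sigma'$ in Lemma 1. We show that three iterations lead from $u^\sigma$ to $u^{\sigma'}$. Let $a$ and $a'$ be the members of $\{\alpha_i,\beta_i\}$ with weights 0 and 1 in $u^\sigma$. Their scores are $R(P)+v_i\cdot Y$ and $R'(P)+v_i\cdot Y$. Put
$$b=R(P(\sigma)),\qquad H=\frac{b-\rho}{2\eta},\qquad \chi_l=1-\cos(\phi_i-\phi_l).$$
Then $\chi_i=0$, and $\chi\le\chi_l\le1$ for $l\ne i$. Also,
$$v_l\cdot v_i=w_l\cdot w_i=2-\chi_l,\qquad v_l\cdot w_i=w_l\cdot v_i=\chi_l .$$
We will use the inequalities
$$8\rho\le b\le W,\quad K\rho\ge4W,\quad K\ge8,\quad \eta\le\tfrac12,\quad H\ge\chi H\ge3W,\quad \cos\phi_i\ge\tfrac12 .$$

**Two intermediate designs.** Modify $u^\sigma$ by giving $a$ the weight $\theta/\Lambda^2$ and $\kappa_i$ the weight $\theta'/\Lambda^2$. Subtract half the added weight from each of $\zeta_0^\pm$. Then
$$P=P(\sigma)-\Lambda^{-2}\theta\nabla R,\qquad Y=-\theta v_i+\theta'K(v_i+\eta w_i),\qquad Z=0. \tag{5}$$
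Define $u'$ by requiring that $\theta'=0$ and that $a$ has score 0. Define $u''$ by requiring that both $a$ and $\kappa_i$ have score 0.

First omit the term in $\Lambda^{-2}$ from (5). The solutions are then
$$\begin{aligned}
u':&\quad \theta=b/2, &&\theta'=0, &&Y=-\tfrac b2v_i,\\
u'':&\quad \theta=b/2+H/\eta, &&\theta'=H/(K\eta), &&Y=-\tfrac b2v_i+Hw_i .
\end{aligned}$$
Restoring the omitted term replaces $b$ in the defining equations by $b-\Lambda^{-2}\theta|\nabla R|^2$. The displayed solutions are affine in $b$ with coefficients $O(1)$. Hence $\theta$, $\theta'$ and all scores change by $O(\Lambda^{-2})$.

Below we compute the scores without this term, and every strict comparison has margin at least $2^{-Cn}$. We can therefore fix one $\Lambda\le2^{Cn}$, for all flips, that preserves half of each margin and puts all fractional weights in the range required by (R2).

Since $Z=0$, the items $\zeta_0^\pm$ have score 0 in all these designs. The other $\zeta_h^\pm$ and the fillers have score at most $-1$ in $\mathcal X_1$ and at least 1 in $\mathcal X_3$. They are never freed in what follows, because $\mathcal X_1$ always contains a positive score and $\mathcal X_3$ a negative one.

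**From $u^\sigma$ to $u'$.** At $u^\sigma$, the pair members in $\mathcal X_1$ have the bids as their scores. The items $\kappa_l$ and $\delta_3$ have score $-K\rho$. By Lemma 1, $a$ is freed from $\mathcal X_1$.

In $\mathcal X_3$, the item $\delta_1$ has score $-K\rho\le-4W$, and every other item has score at least $-W$. So $\delta_1$ is freed, and $J=\{\zeta_0^\pm,a,\delta_1\}$.

At $u'$, the fractional items $\zeta_0^\pm$ and $a$ have score 0. The item $\delta_1$ has weight 1 and score $K(\frac b2\cos\phi_i-\rho)\ge K\rho$. By (2) with $\lambda=0$, the design $u'$ solves the subproblem.

**From $u'$ to $u''$.** At $u'$, all $\alpha_l$ and $\beta_l$ have scores in $[-2W,W]$, and
$$r_{\kappa_l}=K\{b-\rho-(1-\eta)b\chi_l/2\},\qquad r_{\delta_1}\ge K\rho,\qquad r_{\delta_2}\le-3K\rho,\qquad r_{\delta_3}<0 .$$
The score of $\kappa_i$ is at least $28W$, and it exceeds that of every other $\kappa_l$ by at least $8\chi$. Hence $\kappa_i$ and $\delta_2$ are freed, and $J=\{\zeta_0^\pm,a,\kappa_i,\delta_2\}$.

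At $u''$, the fractional items $\zeta_0^\pm$, $a$ and $\kappa_i$ have score 0. The item $\delta_2$ has weight 1 and score $K(H-b/2+\rho)\ge4H$. So $u''$ solves the subproblem.

**From $u''$ to $u^{\sigma'}$.** At $u''$ we have $v_l\cdot Y=-b+(b/2+H)\chi_l$. For $l\ne i$, the scores of $\alpha_l$ and $\beta_l$ therefore lie in $[W,3H]$. The remaining scores satisfy
$$r_{a'}=R'(P(\sigma))-b\le-2\omega,\qquad r_{\kappa_l}=-K(1-\eta)(b/2+H)\chi_l\le0,$$
$$r_{\delta_1}\ge K\rho,\qquad r_{\delta_2}\ge4H,\qquad r_{\delta_3}=K(H-b/2-\rho)\ge4H .$$
Thus $\delta_3$ has the largest score in $\mathcal X_1$, and $a'$ is the only item of $\mathcal X_3$ with a negative score. These two are freed, and $J=\{\zeta_0^\pm,a,a',\kappa_i,\delta_3\}$.

The design $u^{\sigma'}$ is feasible for this subproblem. At $u^{\sigma'}$, Lemma 1(b) shows that $a$, of weight 1, has score at least $\omega$, and that $a'$, of weight 0, has score at most $-\omega$. The items $\kappa_i$ and $\delta_3$ have weight 0 and score $-K\rho$. So $u^{\sigma'}$ solves the subproblem, and $a'$ has moved from weight 1 to weight 0.

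We have verified (R1) and (R2). For (R3), the fractional items always form a nonempty subset of $\{a,\kappa_i,\zeta_0^+,\zeta_0^-\}$. A linear combination of their vectors, with coefficients $t_a,t_\kappa,t_+,t_-$, has coordinates three to five equal to
$$\Lambda\{(Kt_\kappa-t_a)v_i+K\eta\,t_\kappa w_i\},$$
and sixth coordinate $-K(t_+-t_-)$. Since $v_i\perp w_i$, we recover $t_\kappa$, then $t_a$, and then $t_+-t_-$, with coefficients $O(1)$. The sum of the four numbers then determines $t_++t_-$. $\square$

### A.3 Proofs of Lemma 3, Theorem 1 and Corollary 1

*Proof of Lemma 3.* The item points are within $O(\tau)$ of $e_{p-1}$. The first $p-1$ rounds of (P1) therefore select exactly the background points. Among the remaining points, the last feature is $\tau^3$ on half of $S_0$, $-\tau^3$ on the other half, and 0 elsewhere. So the last round selects $S_0$.

Let $f_0=f(e_{p-1})$. For $z\in\mathbb R^{p-2}$, write $\hat z=(0,z^T,0,0)^T$. Let $\hat e$ be the unit vector of $\mathbb R^{p_1}$ that corresponds to feature $p-1$. Then
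$$f(x_a)=f_0+\tau\hat z_a+\tau^2c_a\hat e+O(\tau^3).$$
The items have total weight $n/p$. A direct calculation shows that the background points, together with weight $n/p$ at $e_{p-1}$, have information matrix $I_0$. With $z=\sum_au_az_a$, we obtain
$$I(u)=I_0+\tau E+O(\tau^2),\qquad E=(\hat zf_0^T+f_0\hat z^T)/n .$$
This proves (a). At $\tau=0$, the sensitivities are 1 for padding points, $1+\nu^{-q}$ for item points, and at least $1+4\nu^{-q}$ for background points. This proves (b).

Write $\Gamma=I(u)^{-q}=I_0^{-q}+\tau\Gamma_1+O(\tau^2)$. Because $I_0$ is diagonal,
$$(\Gamma_1)_{jl}=-\psi\big((I_0)_{jj},(I_0)_{ll}\big)E_{jl}.$$
It follows that $2\hat z_a^T\Gamma_1f_0=-\gamma\,z_a\cdot z$. Also $\hat z_a^TI_0^{-q}f_0=0$. Therefore
$$d_a(u)=f_0^T\Gamma f_0+\tau^2\{-\gamma\,z_a\cdot z+\mu^{-q}|z_a|^2+2\nu^{-q}c_a\}+O(\tau^3).$$
By (4), the expression in braces equals $\gamma r_a(\pi(u))$. This proves (c) with $d_0(u)=f_0^T\Gamma f_0$. $\square$

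*Proof of Theorem 1.* We show that, for a sufficiently small $\tau\ge2^{-Cn}$, the algorithm passes through the same partitions of the items as the run in Lemma 2. Background points keep weight 1 and padding points keep weight 0.

For the preparation and the first pair of freed points, this follows from Lemma 3 and (R1).

Suppose that both runs have reached the same subproblem, meaning the same set $J$ and the same weights, 0 or 1, outside $J$. Let $u^\circ$ be the solution in Lemma 2, with scores $r_a^\circ$. Let $u$ be any solution for $\Phi$, and put
$$\tilde r_a=\frac{d_a(u)-d_0(u)}{\gamma\tau^2}=r_a(\pi(u))+O(\tau).$$
Optimality of $u$ gives $\sum_{a\in J}\tilde r_a(u_a-u_a^\circ)\ge0$. On the other hand, $r_a(\pi(u))=r^\circ_a-z_a\cdot\{\pi(u)-\pi(u^\circ)\}$, so (R2) gives
$$\sum_{a\in J}r_a(\pi(u))(u_a-u_a^\circ)=-\sum_{a\in J}|r_a^\circ|\,|u_a-u_a^\circ|-|\pi(u)-\pi(u^\circ)|^2 .$$
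Combining the two, we obtain
$$\sum_{a\in J}|r_a^\circ|\,|u_a-u_a^\circ|+|\pi(u)-\pi(u^\circ)|^2=O(\tau). \tag{6}$$

By (6), $\tilde r_a=r_a^\circ+O(\sqrt\tau)$ for every item. By (6) and (R2), $u_a-u_a^\circ=O(\tau)$ for the items that are not fractional in $u^\circ$. Since $u$ and $u^\circ$ have the same total weight, (6) and (R3) then give $u_a-u_a^\circ=O(\sqrt\tau)$ for the fractional items. For small $\tau$, these items are therefore fractional in $u$ as well.

On the scale of $\tilde r$, the threshold in (2) is consequently $O(\sqrt\tau)$. By (R2), each remaining item of $J$ lies strictly on the same side of the threshold as in the quadratic problem. Condition (2) forces it to have exactly the same weight, 0 or 1. So $u$ and $u^\circ$ have the same partition. By (R1) and Lemma 3(b), the same two points are freed next.

Each subproblem depends only on the partition and the freed points, so errors do not accumulate. One value of $\tau\ge2^{-Cn}$ works for all $3F+1$ iterations. This also gives the bound on the number of digits.

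It remains to bound the error from below. Let $u=u^{(3F)}$, and let $u^\circ$ be the solution of the last quadratic subproblem. These two designs agree outside at most six items. One of those items has weight 1 in $u$ and weight 0 in $u^\circ$. Concavity and (R2) give
$$Q(u^\circ)-Q(u)\ge\sum_{a\in J}|r_a^\circ|\,|u_a-u_a^\circ|\ge2^{-Cn},$$
where the last bound does not depend on $\tau$. Integrating Lemma 3(c) along the segment from $u$ to $u^\circ$ gives
$$\Delta_{3F}\ge\Phi(u)-\Phi(u^\circ)=\frac{\gamma\tau^2}{n}\{Q(u^\circ)-Q(u)+O(\tau)\}.$$
For small enough $\tau\ge2^{-Cn}$, the right-hand side exceeds $2^{-Cn}$ with a larger $C$. Finally, $\Delta_t$ is nonincreasing, and
$$3F\ge9\cdot2^{k-1}>2^{k+2}>2^{\,n/\{3p(p+1)\}}. \qquad\square$$

*Proof of Corollary 1.* With $C$ from Theorem 1, take the largest multiple $n$ of $2p$ such that $2^{-Cn}\ge\epsilon$, and take $N=2n$. For small $\epsilon$, Theorem 1 applies and $n\ge\log_2(1/\epsilon)/(2C)$. The claim follows with $c=1/\{6Cp(p+1)\}$. $\square$

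### A.4 Proof of Theorem 2

Let $u=u^{(t)}$ be nonoptimal, and put
$$d_+=\max_{u_i<1}d_i,\qquad d_-=\min_{u_i>0}d_i,\qquad g=d_+-d_- .$$
By (2), $g>0$. If $\mathcal X_2\ne\emptyset$, then $d_i$ is constant on $\mathcal X_2$, because $u$ solved the previous subproblem. In that case $\sum_{\mathcal X_2}u_i$ and $\sum_{\mathcal X_2}(1-u_i)$ are both positive integers.

We define two probability vectors on $J$.

- If $d_+$ is attained in $\mathcal X_1$, let $y^+$ be concentrated at the point freed from $\mathcal X_1$. Otherwise let $y_i^+$ be proportional to $1-u_i$ on $\mathcal X_2$.
- If $d_-$ is attained in $\mathcal X_3$, let $y^-$ be concentrated at the point freed from $\mathcal X_3$. Otherwise let $y_i^-$ be proportional to $u_i$ on $\mathcal X_2$.

Then $\sum_i y_i^\pm d_i=d_\pm$, and $u(h)=u+nh(y^+-y^-)$ is feasible for the next subproblem whenever $0\le h\le1/n$.

(a) The derivative of $\Phi(u(h))$ at $h=0$ is $-g<0$, so the next iteration strictly decreases $\Phi$. Each iterate solves the subproblem on its own set $\mathcal X_2$, so its $\Phi$-value is determined by its partition. Hence no partition repeats before the optimum is reached. There are at most $3^N$ partitions.

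(b) Put $M_\pm=I(u)^{-1/2}\big(\sum_iy_i^\pm A_i\big)I(u)^{-1/2}$. These matrices are positive semidefinite with traces $d_\pm$. Write $\mathrm{Id}$ for the identity matrix. If $hd_-<1$, then
$$\frac{\det I(u(h))}{\det I(u)}\ge\det(\mathrm{Id}-hM_-)\,\big[1+h\operatorname{tr}\{(\mathrm{Id}-hM_-)^{-1}M_+\}\big]\ge(1-hd_-)(1+hd_+).$$
Since $\sum_iu_id_i=np_1$, we have $d_-\le p_1$ and $d_+\le p_1+g$. Take
$$h=\min\Big\{\frac1n,\ \frac{g}{2p_1(p_1+g)}\Big\}.$$
Then $hd_-\le1/2$ and $hd_+d_-\le g/2$, so the ratio of determinants is at least $1+hg/2$. Using $n\ge p_1$, we obtain
$$\Delta_t-\Delta_{t+1}\ge\log\Big(1+\frac18\min\Big\{\frac gn,\frac{g^2}{p_1^2}\Big\}\Big). \tag{7}$$

Let $u^*$ be optimal. Moving from $u$ to $u^*$ transfers total weight at most $n$ from points with $d_i\ge d_-$ to points with $d_i\le d_+$. Hence $\operatorname{tr}\{I(u)^{-1}I(u^*)\}\le p_1+g$. The arithmetic–geometric mean inequality gives
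$$\Delta_t\le p_1\log(1+g/p_1)\le g .$$

If $g\ge p_1^2/n$, then by concavity of the logarithm the right-hand side of (7) is at least
$$\frac{p_1}{8n}\log(1+g/p_1)\ge\frac{\Delta_t}{8n}.$$
Otherwise $g<p_1$, and the right-hand side of (7) is at least $g^2/(9p_1^2)\ge\Delta_t^2/(9p_1^2)$. In both cases,
$$\Delta_{t+1}\le\Delta_t-\frac19\min\Big\{\frac{\Delta_t}n,\frac{\Delta_t^2}{p_1^2}\Big\}.$$

While $\Delta_t>p_1^2/n$, each iteration multiplies the error by at most $1-1/(9n)$. This phase lasts at most $9n\log\max\{1,n\Delta_0/p_1^2\}+1$ iterations. After that, each iteration increases $1/\Delta_t$ by at least $1/(9p_1^2)$. So at most $9p_1^2/\epsilon+1$ further iterations bring the error down to $\epsilon$. $\square$
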